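# The martingale integrand of infinite-dimensional stochastic path-dependent Hamilton-Jacobi equations: existence and sharp spectral thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu and Yang studied the value function $V$ of a parabolic control problem with bounded, Lipschitz, random and path-dependent coefficients. Its Hamilton-Jacobi equation has a second unknown, the martingale integrand $\psi$, which their viscosity theory does not construct. We work under their basic assumptions, on the compact sets of trajectories with bounded forcing and fixed initial state. We prove that a single $\psi$ always serves all adapted trajectories. It can be chosen continuous in the trajectory, with values in $L^2(0,T)$, for all coefficients if and only if the Gelfand triple satisfies an explicit spectral condition, slightly stronger than the Hilbert-Schmidt property of the embedding. A second spectral condition decides, for each $p>2$, whether every value function has finite $p$-variation along all these trajectories at once. For the Dirichlet heat equation in dimension $d$, the conditions are $d=1$ and $p\ge 1+d/2$. The first becomes $d\le3$ for coefficients that are Lipschitz in the $H^{-1}$ norm.

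## 1 Introduction

A stochastic path-dependent Hamilton-Jacobi (SPHJ) equation has two unknowns: the value function and the integrand of its martingale part. Qiu and Yang [14] developed an infinite-dimensional theory for the first. We ask whether the second exists as a continuous function on the path space, and show that the spectrum of the Gelfand triple decides this.

Fix $T>0$, and let $\{\mathscr F_t\}$ be the augmented filtration of an $m$-dimensional Wiener process $W$ on $(\Omega,\mathscr F,\mathbb P)$. Let $\mathbb V\subset\mathbb H\subset\mathbb V^*$ be a real separable Gelfand triple with compact embedding. Let $A:\mathbb V\to\mathbb V^*$ be linear and bounded, with
$$2\langle Av,v\rangle\le c_1\|v\|_{\mathbb H}^2-c_2\|v\|_{\mathbb V}^2,\qquad c_1\ge0,\ c_2>0 .$$
Controls $\theta\in\mathcal U$ are progressively measurable processes with values in a compact metric space $U$. Write $x_t$ for the restriction of a path $x$ to $[0,t]$. The state $X=X^{t,x_t;\theta}$ solves
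$$X'(s)=AX(s)+\beta(s,X_s,\theta(s)),\quad s>t;\qquad X_t=x_t .\tag{1.1}$$
For random coefficients $\beta,f,G$, and with $E_t=E[\,\cdot\,|\mathscr F_t]$, the cost and the value function are
$$J(t,x_t;\theta)=E_t\Big[\int_t^Tf(s,X_s,\theta(s))\,ds+G(X_T)\Big],\qquad V(t,x_t)=\operatorname*{essinf}_{\theta\in\mathcal U}J(t,x_t;\theta).\tag{1.2}$$

**Example 1.1.** Let $\mathcal O\subset\mathbb R^d$ be a bounded smooth domain. Take $\mathbb H=L^2(\mathcal O)$, $\mathbb V=H_0^1(\mathcal O)$ with norm $\|\nabla v\|_{L^2}$, and $A=\Delta$. Then (1.1) is a controlled heat equation with random memory terms.

In [14], the SPHJ equation is formally rewritten as a backward equation for a pair $(u,\psi)$:
$$-du(t,x_t)=\inf_{v\in U}\big\{\langle Ax(t)+\beta(t,x_t,v),\nabla u(t,x_t)\rangle+f(t,x_t,v)\big\}\,dt-\psi(t,x_t)\,dW(t),\quad u(T,\cdot)=G.\tag{1.3}$$
The function $V$ is shown there to be a viscosity solution, and the unique one under further assumptions. The operator $\mathfrak d_\omega$ that should produce $\psi$ is applied only to test functions.

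Along one adapted trajectory, martingale representation gives an integrand, up to a null set that depends on the trajectory. The viscosity theory, however, treats all trajectories together. It takes extrema, inside the expectation, over compact sets such as
$$K=\{x\in C([0,T];\mathbb H):\ x'=Ax+g,\ x(0)=x_0,\ \|g\|_{L^\infty(0,T;\mathbb H)}\le k\},\tag{1.4}$$
so the extremal trajectory may anticipate the noise. With deterministic coefficients, $V$ is Lipschitz in time along every $x\in K$. We determine what replaces this in the random case.

Coercivity makes $\mathbb V$ isomorphic to a Hilbert space, and we fix a Hilbert norm on it. There is an orthonormal basis $(e_j)$ of $\mathbb H$, orthogonal in $\mathbb V$, with $\lambda_j=\|e_j\|_{\mathbb V}^2$ nondecreasing. Put
$$N(R)=\#\{j:\lambda_j\le R\},\qquad b_l=2^{-l}N(2^l),\qquad B_n=\max_{0\le l\le n}\min\{b_l,4^{l-n}\}.$$
The two spectral conditions are
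$$(\mathcal C_2)\quad\sum_{n\ge0}B_n<\infty,\qquad\qquad(\mathcal C_p)\quad N(R)=O(R^{p-1})\ \text{ as }R\to\infty\quad(p>2).$$
Neither involves $A$. Condition $(\mathcal C_2)$ lies between $\sum\lambda_j^{-1}<\infty$, which says that $\mathbb V\subset\mathbb H$ is Hilbert-Schmidt, and $\sum\lambda_j^{-1}\log\log(\lambda_j+3)<\infty$.

Under the basic assumption $(\mathcal A1)$ of [14], recalled below, we prove the following.

* One measurable field $\psi$ represents the martingale part of $V$ along every adapted path in $K$ (Theorem 3.4).
* Under $(\mathcal C_2)$, it can be chosen so that $x\mapsto\psi(\cdot,x)\in L^2(0,T)$ is continuous. Then $V$ has quadratic variation $\int|\psi|^2dt$, uniformly over $K$ in probability (Theorem 3.5).
* If $(\mathcal C_2)$ fails, there is a terminal cost for which every version of $\psi$ is almost surely unbounded on $K$, even in $L^1(0,T)$ (Theorem 4.4).
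* For $p>2$, every value function has almost surely bounded $p$-variation on $K$ if and only if $(\mathcal C_p)$ holds (Theorems 3.6 and 4.5).

Corollary 4.6 gives the critical dimensions in Example 1.1. These thresholds concern the whole class of coefficients, and a particular problem may behave better. We do not claim that the drift identity in (1.3) holds pointwise.

Stochastic Hamilton-Jacobi-Bellman equations go back to Peng [8]. For special classes on $\mathbb R^d$, Sobolev theories such as [10] construct $\psi$ in spaces built on Lebesgue measure, which has no counterpart on $K$. The viscosity theories in [11, 12, 14] and the recent general uniqueness theorem [13] characterize the first unknown only. The deterministic infinite-dimensional equation is due to Bayraktar and Keller [2]. Where a regular integrand is needed, it has been assumed. This is so for the exact duality of Bank, Dause, de Feo and Friz [1, Assumption 2.2], and for the Hilbert space Itô-Wentzell formula of Holl [4]. Holl also shows that a smooth integrand can have a discontinuous stochastic integral; our problem runs in the opposite direction. Pointwise square function estimates are known in UMD function spaces [19], but $C(K)$ is not such a space. For entropy methods for martingale fields, see [7]. We know of no earlier regularity criterion for $\psi$ in (1.3).

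There are three obstacles. First, a bounded martingale with values in $C(K)$ has no square function estimate, so we chain the scalar estimates. Second, covering numbers alone lead to the stronger requirement $\sum\sqrt{b_l}<\infty$. To reach $(\mathcal C_2)$ we use that all scales share one bound on the forcing. The convexity idea here comes from Talagrand's ellipsoid theorem [15], in the interpolation form of van Handel [17, 18], and we combine it with the adaptive bisection of Birman and Solomjak [3]. Third, a counterexample must superpose infinitely many scales under that same bound, although $A$ need not be symmetric. We do this with a tree of paths whose forcing terms are orthogonal at each time.

Section 2 gives the assumptions and defines martingale integrands. Section 3 proves the positive results, and Section 4 shows that they are sharp. The appendix contains the proofs of Lemmas 2.1, 3.1 and 3.2.

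## 2 Preliminaries and definition of the martingale integrand

### 2.1 Preliminaries

Write $\|\cdot\|$ for the norm of $\mathbb H$. Write $\|\cdot\|_0$ and $\|\cdot\|_{0,\mathbb V^*}$ for the supremum norms of paths in $\mathbb H$ and $\mathbb V^*$. The coefficients are defined on càdlàg $\mathbb V^*$-valued paths and satisfy the following assumption.

$(\mathcal A1)$

1. The functions $f$ and $\beta$ are progressively measurable. For a.e. $(\omega,t)$ they are continuous in $(x_t,v)$ for $\|\cdot\|_{0,\mathbb V^*}$, with values in $\mathbb R$ and $\mathbb V^*$. The cost $G$ is an essentially bounded, strongly $\mathscr F_T$-measurable random element of the space of bounded $\|\cdot\|_{0,\mathbb V^*}$-continuous functions.
2. There is $L$ such that, on $\mathbb H$-valued paths, $|G|,|f|,\|\beta\|\le L$, and $G$, $f$ and the $\mathbb V^*$-valued map $\beta$ are $L$-Lipschitz in the path for $\|\cdot\|_0$, uniformly in $(\omega,t,v)$.

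In Corollary 4.6 we also use the Lipschitz part of the uniqueness assumption in [14]:

$(\mathcal A2')$ The Lipschitz bounds in $(\mathcal A1)$ hold for $\|\cdot\|_{0,\mathbb V^*}$.

The part of $A$ in $\mathbb H$ has domain $\mathbb V^A=\{v\in\mathbb V:Av\in\mathbb H\}$. It generates an analytic semigroup $S$, and for some $\kappa\ge1$,
$$\|S(t)v\|+\sqrt t\,\|S(t)v\|_{\mathbb V}\le\kappa\|v\|,\qquad0<t\le T.\tag{2.1}$$
The solution of $x'=Ax+g$, $x(0)=x_0$, is $S(\cdot)x_0+\mathcal Sg$, where $\mathcal Sg(t)=\int_0^tS(t-s)g(s)\,ds$. For these facts see [16, Chapters 3 and 5].

Fix $k>0$ and $x_0\in\mathbb H$, and define $K$ by (1.4). This is the set $\Lambda^{0,k;x_0}_{0,T}(\mathbb V)$ of [14]. It is closed, being an affine image of a weakly compact convex subset of $L^2(0,T;\mathbb H)$. It is totally bounded by Lemma 3.2, hence compact. If $k\ge L$, it contains all controlled trajectories from $x_0$.

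For $x\in K$, let $x^t\in K$ equal $x$ on $[0,t]$ and $S(\cdot-t)x(t)$ afterwards. Then
$$\|(x^t-x)_s\|_0\le\kappa k(s-t),\qquad t\le s.\tag{2.2}$$
We abbreviate $V(t,x_t)$ to $V(t,x)$. An *adapted path* is a $K$-valued random variable $X$ such that each $X(t)$ is $\mathscr F_t$-measurable. Constants $C,c>0$ may depend on $T,L,m,k,x_0,A$, the triple and the variation exponents.

For a continuous function $Y$ and a partition $\pi=(t_i)$ of $[0,T]$, put $\Delta_i^tY=Y(t_{i+1}\wedge t)-Y(t_i\wedge t)$ and
$$\langle Y\rangle_\pi(t)=\sum_i|\Delta_i^tY|^2,\qquad\langle Y,W\rangle_\pi(t)=\sum_i\Delta_i^tY\,\Delta_i^tW .$$
We use the seminorms $[Y]_\pi=\sup_t\langle Y\rangle_\pi(t)^{1/2}$ and $\|Y\|_{p\text{-var}}=\sup_\pi(\sum_i|\Delta_i^TY|^p)^{1/p}$. Finally, $\mathbb H_l$ is the span of the $e_j$ with $\lambda_j\le2^l$.

**Remark 2.1.** The series $\sum b_l$ and $\sum\lambda_j^{-1}$ converge together. Since $B_n\ge\min\{b_n,1\}$, condition $(\mathcal C_2)$ implies $\sum\lambda_j^{-1}<\infty$. Conversely, for $n\ge1$,
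$$B_n\le n^{-2}+\sum_{n-\log_2n\le l\le n}b_l ,$$
so $\sum\lambda_j^{-1}\log\log(\lambda_j+3)<\infty$ implies $(\mathcal C_2)$.

If $\lambda_j/j$ is nondecreasing, then $b_{l'}\le2b_l$ for large $l\le l'$. Hence $B_n\le2^{-n}+2b_{\lfloor n/2\rfloor}$ for large $n$, and $(\mathcal C_2)$ is exactly the Hilbert-Schmidt condition.

In general the two differ. Let the $\lambda_j$ take the value $2^{i^2}$ with multiplicity $\lceil2^{i^2}/(i\log^2i)\rceil$, for $i\ge3$. Then $\sum\lambda_j^{-1}<\infty$. But $B_n\ge1/(i\log^2i)$ for $i^2\le n\le i^2+\log_4i$, so $(\mathcal C_2)$ fails.

### 2.2 Definition of martingale integrands

**Lemma 2.1.** *Let $(\mathcal A1)$ hold. Then $V$ has an adapted, bounded, continuous version on $[0,T]\times K$ with*
$$|V(t,x)-V(t,y)|\le C\|x_t-y_t\|_0.\tag{2.3}$$
*For every adapted path $X$ there are predictable processes $a^X$ and $Z^X$, with $|a^X|\le C$ and $E\int_0^T|Z^X|^2dt<\infty$, such that*
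$$V(t,X)=V(0,x_0)+\int_0^ta^X(s)\,ds+\int_0^tZ^X(s)\,dW(s).\tag{2.4}$$
*In Example 1.1, under $(\mathcal A2')$, estimate (2.3) also holds with $\|\cdot\|_{0,\mathbb V^*}$.*

The proof is in the appendix. We always use this version of $V$.

**Definition 2.1.** A *martingale integrand* of $V$ on $K$ is a map $\psi:\Omega\times[0,T]\times K\to\mathbb R^m$, measurable for the product of the predictable and Borel $\sigma$-algebras, such that:

1. outside one null set, $\psi(t,x)$ depends on $x$ only through $x_t$;
2. for every adapted path $X$, we have $\psi(\cdot,X)=Z^X$, $\ \mathbb P\otimes dt$-a.e.

It is *regular* if, almost surely, $x\mapsto\psi(\cdot,x)$ is continuous from $K$ to $L^2(0,T;\mathbb R^m)$.

A path frozen at a state in $\mathbb V^A$ has constant forcing from then on. If $k$ is large enough to include such a path, (2.4) identifies $\psi$ along it with $\mathfrak d_\omega V$ as defined in [14].

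**Remark 2.2.** Test functions in [14] satisfy the stronger bound $E\int_0^T\sup_x|\mathfrak d_\omega u|^2dt<\infty$. For value functions this can fail in every nonzero triple, even when $\mathbb H=\mathbb R$.

To see this, take a unit vector $v\in\mathbb V^A$ and tent functions $\chi_1,\chi_2,\chi_3$ of height one. Let their supports be disjoint subsets of $[0,T/2]$, with peaks at $t_1,t_2,t_3$. The paths $S(\cdot)x_0+\sum\alpha_i\chi_iv$ lie in $K$ for $\alpha$ in a small cube of $\mathbb R^3$. Choose disjoint balls in this cube, with centres $\alpha^j$ and radii $r_j$, such that $\sum r_j^2=\infty$. Let $\xi_j$ be the signs of the increments of $W^1$ over disjoint intervals $J_j\subset[T/2,T]$. Put $\beta=f=0$ and
$$G(x)=\sum_j\xi_j\,(r_j-|\alpha(x)-\alpha^j|)^+,\qquad\alpha_i(x)=\langle x(t_i)-S(t_i)x_0,v\rangle .$$
Then $(\mathcal A1)$ holds. The path with parameter $\alpha^j$ has $E\int_{J_j}|Z|^2dt=r_j^2$, so $E\int\sup_x|\psi|^2dt=\infty$. This is why Definition 2.1 integrates in time first.

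## 3 Existence of the martingale integrand

### 3.1 Some auxiliary results

**Lemma 3.1.** *Let $Y=Y(0)+\int a\,dt+\int Z\,dW$ satisfy $|Y|\le\varepsilon$ and $|a|\le C_0$. Let $\pi$ be a deterministic partition, $r>2$ and $u\ge1$. Outside an event of probability at most $Ce^{-u}$,*
$$\|Z\|_{L^2}^2+[Y]_\pi^2\le C(\varepsilon+\varepsilon^2u),\qquad\|Y\|_{r\text{-var}}^r\le C\varepsilon^{r-2}(\varepsilon+\varepsilon^2u).$$
*Here $C$ depends only on $C_0,T,r$.*

The next lemma describes a trajectory to precision $2^{-n}$ by a codeword, which is short when the forcing has little energy.

**Lemma 3.2.** *There are $n_0\ge1$ and $a_0>0$ with the following property. For each $n\ge n_0$ there is a finite set $\mathcal W_n$, with bounded functions $y_{\mathbf c}:[0,T]\to\mathbb H$ and numbers $\ell(\mathbf c)\ge0$ for $\mathbf c\in\mathcal W_n$, such that $\sum_{\mathbf c}e^{-\ell(\mathbf c)}\le1$. For every $g$ with $\|g\|_{L^\infty}\le2k$, some $\mathbf c\in\mathcal W_n$ satisfies*
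$$\|\mathcal Sg-y_{\mathbf c}\|_0\le a_02^{-n},\qquad4^{-n}\ell(\mathbf c)\le C\Big(4^{-n}+\sum_{l=0}^nu_lb_l\Big),\tag{3.1}$$
*for some numbers $0\le u_l\le4^{l-n}$ with $\sum_lu_l\le C\|g\|_{L^2}^2$.*

Both proofs are in the appendix.

**Proposition 3.3.** *There are nested finite partitions $\mathcal D_n$ of $K$, $n\ge n_0$, with $\mathcal D_{n_0}=\{K\}$ and with cells of diameter at most $C2^{-n}$. There are also functions $L_n\ge0$, constant on these cells, with $\sum_{D\in\mathcal D_n}e^{-L_n(D)}\le1$, such that:*

*(i) under $(\mathcal C_2)$, the series $\sum_n2^{-n}\sqrt{L_n(x)}$ converges uniformly on $K$;*

*(ii) under $(\mathcal C_p)$, we have $\sup_{x\in K}\sum_n2^{-np}L_n(x)<\infty$.*

*Proof.* By translation, assume $x_0=0$. Put $\delta_n=a_02^{-n}$, and enlarge $a_0$ so that $\|x\|_0\le\delta_{n_0}$ on $K$. Let $\mathcal G=\{g:\|g\|_{L^\infty}\le k\}$. For $x\in K$ and $n\in\mathbb Z$, define
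$$\mathcal E_n(x)=\min\{\|g\|_{L^2}^2:\ g\in\mathcal G,\ \|\mathcal Sg-x\|_0\le\delta_n\}.$$
The constraint set is nonempty, closed and convex in $L^2$, so it has a unique minimizer $g_n(x)$. The sequence $\mathcal E_n(x)$ is nondecreasing and lies in $[0,k^2T]$. Hence the numbers $w_n(x)=(\mathcal E_n(x)-\mathcal E_{n-4}(x))^{1/2}$ satisfy
$$\sum_nw_n(x)^2\le4k^2T.\tag{3.2}$$

We construct codewords $\mathbf c_n(x)\in\mathcal W_n$ for $n>n_0$, and bounded paths $y_n(x)$ with $\|x-y_n(x)\|_0\le2\delta_n$. The path $y_n(x)$ will depend only on the codewords up to index $n$.

Start with $y_{n_0}=0$. Given $y=y_{n-1}(x)$, the closed convex set
$$\{g\in\mathcal G:\|\mathcal Sg-y\|_0\le5\delta_n\}$$
contains $g_n(x)$. Its element $\bar g$ of least $L^2$ norm depends only on $y$. Since $\|\mathcal S\bar g-x\|_0\le9\delta_n\le\delta_{n-4}$, we have $\|\bar g\|_{L^2}^2\ge\mathcal E_{n-4}(x)$. The projection inequality in Hilbert space gives
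$$\|g_n(x)-\bar g\|_{L^2}^2\le\|g_n(x)\|_{L^2}^2-\|\bar g\|_{L^2}^2\le w_n(x)^2 .$$
Let $\mathbf c_n(x)$ be a codeword of Lemma 3.2 for $g_n(x)-\bar g$, and put $y_n(x)=\mathcal S\bar g+y_{\mathbf c_n(x)}$. Then $\|x-y_n(x)\|_0\le2\delta_n$.

Let $\mathcal D_n$ group the paths with the same codewords up to index $n$, and put $L_n(x)=\sum_{n_0<j\le n}\ell(\mathbf c_j(x))$. The cells have diameter at most $4\delta_n$, and $\sum_De^{-L_n(D)}\le1$.

For (i), split the sum in (3.1) according to whether $b_l\le4^{l-n}$. When this holds, $b_l\le B_n$. Therefore
$$\alpha_n(x):=2^{-n}\sqrt{\ell(\mathbf c_n(x))}\le C\big(w_n(x)\sqrt{B_n}+r_n\big),\qquad r_n=2^{-n}+\sum_{l\le n:\ b_l>4^{l-n}}2^{l-n}\sqrt{b_l}.$$
Summing first over $n$ gives $\sum r_n\le2+2\sum b_l$, which is finite by Remark 2.1. By (3.2) and the Cauchy-Schwarz inequality, $\sum\alpha_n(x)$ converges uniformly and has a bounded sum. Since $2^{-n}\sqrt{L_n}\le\sum_{j\le n}2^{j-n}\alpha_j$, we get
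$$\sum_{n\ge2J}2^{-n}\sqrt{L_n}\le2\sum_{j\ge J}\alpha_j+2^{1-J}\sum_j\alpha_j ,$$
which tends to zero uniformly as $J\to\infty$.

For (ii), we have $b_l\le C2^{n(p-2)}$ for $l\le n$. So (3.1) gives $\ell(\mathbf c_n(x))\le C(1+2^{np}w_n(x)^2)$. By (3.2),
$$\sum_n2^{-np}L_n(x)\le C\sum_j2^{-jp}\ell(\mathbf c_j(x))\le C .\qquad\square$$

### 3.2 Existence and regularity

The first theorem needs no spectral condition.

**Theorem 3.4.** *Under $(\mathcal A1)$, the value function has a martingale integrand on $K$.*

*Proof.* Let $h=T2^{-n}$, $t_i=ih$ and $\Delta_iW=W(t_{i+1})-W(t_i)$. Define
$$\Phi_i=h^{-1}E_{t_i}[V(t_{i+1},\cdot)\,\Delta_iW],$$
a conditional expectation in the separable Banach space $C(K;\mathbb R^m)$. Put $\psi_n(t,x)=\Phi_i(x^{t_i})$ for $t\in(t_i,t_{i+1}]$.

Let $X$ be an adapted path. Then $X^{t_i}$ is $\mathscr F_{t_i}$-measurable and may be substituted inside the conditional expectation. By (2.2)-(2.4),
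$$V(t_{i+1},X^{t_i})=V(t_i,X)+\int_{t_i}^{t_{i+1}}Z^X\,dW+O(h),$$
with a deterministic bound on the error. Hence, for $t\in(t_i,t_{i+1}]$,
$$\psi_n(t,X)=h^{-1}E_{t_i}\int_{t_i}^{t_{i+1}}Z^X(s)\,ds+O(h^{1/2}).$$
The main term is the conditional expectation of $Z^X$ on $\Omega\times(0,T]$, given the sets $F\times(t_i,t_{i+1}]$ with $F\in\mathscr F_{t_i}$. These $\sigma$-algebras increase to the predictable one. By martingale convergence, $\psi_n(\cdot,X)\to Z^X$ a.e. Take $\psi=\lim\psi_n$ where the limit exists, and $\psi=0$ elsewhere. $\square$

For the next two theorems, choose a representative in each cell of $\mathcal D_n$. Let $x^{[n]}$ be the representative of the cell containing $x$. Put
$$Y_{n_0}^x=V(\cdot,x^{[n_0]}),\qquad Y_n^x=V(\cdot,x^{[n]})-V(\cdot,x^{[n-1]})\quad(n>n_0),$$
and let $Z_n^x$ be the integrand of $Y^x_n$. These processes depend only on the cell of $x$ in $\mathcal D_n$.

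Fix $\pi$, $r>2$ and $\gamma\ge1$. Apply Lemma 3.1 with $\varepsilon=C2^{-n}$ and $u=L_n(x)+n+\gamma$, and sum the probabilities over all cells and all $n$. Outside an event of probability at most $Ce^{-\gamma}$, for all $n$ and $x$,
$$\|Z_n^x\|_{L^2}+[Y_n^x]_\pi\le C2^{-n}(2^n+L_n(x)+\gamma)^{1/2},\tag{3.3}$$
$$\|Y_n^x\|_{r\text{-var}}\le C2^{-n}(2^n+L_n(x)+\gamma)^{1/r}.\tag{3.4}$$

**Theorem 3.5.** *Let $(\mathcal A1)$ and $(\mathcal C_2)$ hold. Then $V$ has a regular martingale integrand $\psi$ on $K$, and for some $c>0$,*
$$E\exp\Big(c\sup_{x\in K}\int_0^T|\psi(t,x)|^2dt\Big)<\infty .$$
*Moreover, along deterministic partitions with mesh tending to zero,*
$$\sup_{t\le T,\,x\in K}\Big(\Big|\langle V(\cdot,x)\rangle_\pi(t)-\int_0^t|\psi(s,x)|^2ds\Big|+\Big|\langle V(\cdot,x),W\rangle_\pi(t)-\int_0^t\psi(s,x)\,ds\Big|\Big)\to0\tag{3.5}$$
*in probability. In particular, both limits hold along every $K$-valued random path, adapted or not.*

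*Proof.* **Step 1: construction.** Let $\Theta$ be the least $\gamma\ge1$ for which the bounds on $Z_n^x$ in (3.3) all hold. Then $\mathbb P(\Theta>\gamma)\le Ce^{-\gamma}$. By Proposition 3.3(i), the series $\Psi(x)=\sum_nZ_n^x$ converges in $L^2(0,T;\mathbb R^m)$, uniformly in $x$, almost surely. There are deterministic numbers $\eta_n\to0$ such that
$$\sup_x\|\Psi(x)\|_{L^2}\le C\sqrt\Theta,\qquad\sup_x\|\Psi(x)-Z^{x^{[n]}}\|_{L^2}\le\eta_n\sqrt\Theta.\tag{3.6}$$
The first bound gives the exponential moment. Integrating the tail bound of Lemma 3.1 gives
$$E\|Z^x-Z^y\|_{L^2}^2\le C\|x-y\|_0.\tag{3.7}$$
Hence $\Psi(x)=Z^x$ almost surely, for each fixed $x$.

**Step 2: continuity.** Suppose that $D,D'\in\mathcal D_n$ are at distance zero. Choose deterministic $x_j\in D$ and $x_j'\in D'$ with $\|x_j-x_j'\|_0\le2^{-j}$. By (3.7), $\|\Psi(x_j)-\Psi(x_j')\|_{L^2}\to0$ almost surely. By (3.6), the integrands of the two representatives then differ by at most $2\eta_n\sqrt\Theta$.

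Since $\mathcal D_n$ is finite, any two sufficiently close paths lie in one cell or in two cells at distance zero. Their values of $\Psi$ therefore differ by at most $4\eta_n\sqrt\Theta$. Only countably many null sets have been discarded, so $\Psi$ is almost surely continuous.

**Step 3: the limits.** For each $\pi$, estimate (3.3) also gives
$$\sup_x\,[V(\cdot,x)-V(\cdot,x^{[n]})]_\pi\le\eta_n\sqrt\gamma$$
with probability at least $1-Ce^{-\gamma}$. Replacing $Y$ by $Y'$ changes $\langle Y\rangle_\pi^{1/2}$ by at most $[Y-Y']_\pi$. It changes $\langle Y,W\rangle_\pi$ by at most $[Y-Y']_\pi[W]_\pi$, and $[W]_\pi$ is bounded in probability.

For the finitely many Itô processes $V(\cdot,x^{[n]})$, the quadratic and covariation sums converge uniformly in time, in probability. Let the mesh tend to zero, then $n\to\infty$, then $\gamma\to\infty$. With (3.6), this proves (3.5) with $\Psi(x)(s)$ in place of $\psi(s,x)$.

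**Step 4: identification.** The field $I(t,x)=\int_0^t\Psi(x)(s)\,ds$ is adapted and jointly continuous. Along a subsequence it is the almost sure uniform limit of the covariation sums, so it depends on $x$ only through $x_t$. Define
$$\psi(t,x)=\lim_{j\to\infty}j\,\big(I(t,x)-I((t-1/j)^+,x)\big)$$
where the limit exists, and $\psi=0$ elsewhere. Then $\psi$ has the required measurability. Almost surely, $\psi(\cdot,x)=\Psi(x)$ in $L^2$ for every $x$.

If $X$ is adapted, its covariation sums converge both to $I(t,X)$ and, by (2.4), to $\int_0^tZ^Xds$. Thus $\psi(\cdot,X)=Z^X$. $\square$

**Theorem 3.6.** *Let $p>2$, and let $(\mathcal A1)$ and $(\mathcal C_p)$ hold. Then, for some $c>0$,*
$$E\exp\Big(c\sup_{x\in K}\|V(\cdot,x)\|_{p\text{-var}}^p\Big)<\infty .$$

*Proof.* Fix $r\in(2,p)$ and work on the event where (3.4) holds. Put
$$\alpha_j=\big(2^{-jp}(2^j+L_j(x)+\gamma)\big)^{1/r}.$$
By Proposition 3.3(ii), $\sum_j\alpha_j^r\le C\gamma$, uniformly in $x$.

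Choose $C_1$ such that $|V|\le C_12^{-n_0}$ and $|V(t,x)-V(t,x^{[n]})|\le C_12^{-n}$ for all $n\ge n_0$. In any partition, each nonzero increment of $V(\cdot,x)$ has size in $(4C_12^{-n},8C_12^{-n}]$ for some $n\ge n_0$. The corresponding increment of $V(\cdot,x^{[n]})$ has size at least $2C_12^{-n}$. So there are at most $C2^{nr}\|V(\cdot,x^{[n]})\|_{r\text{-var}}^r$ increments in this range. By (3.4) and Young's convolution inequality,
$$\|V(\cdot,x)\|_{p\text{-var}}^p\le C\sum_n2^{-n(p-r)}\Big(\sum_{j\le n}\|Y_j^x\|_{r\text{-var}}\Big)^r\le C\sum_n\Big(\sum_{j\le n}2^{-(n-j)(p-r)/r}\alpha_j\Big)^r\le C\gamma .$$
The exceptional event has probability at most $Ce^{-\gamma}$, which proves the claim. $\square$

## 4 Sharpness

### 4.1 A tree of paths and a terminal cost

In the counterexamples, a path records binary strings during $[0,T/2]$. These strings tell the terminal cost which increments of $W$ to count during $[T/2,T]$.

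Let $\mathcal N$ be an infinite set of positive integers, any two of which differ by at least 4. For $n\in\mathcal N$, suppose we are given integers $0\le l(n)\le n$, nondecreasing in $n$, and numbers $w_n>0$, such that
$$\sum_{n\in\mathcal N}w_n^2\le1,\qquad2^{1-n}\le w_n^2\le4^{l(n)-n},\qquad N(2^{l(n)})\ge8n.\tag{4.1}$$

**Lemma 4.1.** *Under (4.1), there are integers*
$$m_n\ge\max\{n,\tfrac18w_n^24^nb_{l(n)}\},\tag{4.2}$$
*finite-dimensional spaces $F_n\subset\mathbb V$, a number $\eta\in(0,1]$, and a continuous map $\sigma\mapsto x^\sigma$ from $\Xi=\prod_{n\in\mathcal N}\{0,1\}^{m_n}$ into $K$, with these properties. Each $x^\sigma$ has zero forcing after $T/2$. If $\sigma$ and $\sigma'$ first differ at index $n$, then*
$$\|\Pi_n(x^\sigma-x^{\sigma'})\|_0\ge\eta2^{-n}/3,\tag{4.3}$$
*where $\Pi_n$ is the orthogonal projection of $\mathbb H$ onto $F_n$.*

*Proof.* **Step 1: directions.** By the Lax-Milgram theorem, $\tilde A=c_1/2-A$ is an isomorphism from $\mathbb V$ to $\mathbb V^*$. Write $l=l(n)$ and put $F_n=\tilde A^{-1}\mathbb H_l\subset\mathbb V^A$. This space has dimension $N(2^l)$. For $v\in F_n$ and $h=\tilde Av\in\mathbb H_l$,
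$$2^{-l}\|h\|^2\le\|h\|_{\mathbb V^*}^2\le C\|v\|_{\mathbb V}^2\le C\langle h,v\rangle\le C\|h\|\,\|v\| .$$
Hence $\|Av\|\le C2^l\|v\|$ on $F_n$.

**Step 2: time intervals.** Put $\nu_n=\lfloor\frac12w_n^24^n2^{-l}\rfloor$. By (4.1), the number inside the floor lies in $[1,2^{l-1}]$. In particular $\nu_n\ge\frac14w_n^24^n2^{-l}$.

We choose inductively a family $\mathcal I_n$ of $\nu_n$ among the $2^l$ equal half-open subintervals of $[0,T/2)$. At stage $n$, the function
$$\sum_{j<n}4^{l(j)-j}\,1_{\bigcup\mathcal I_j}$$
is constant on each of these subintervals, because $l(j)\le l$. Its mean is at most $\frac12\sum w_j^2\le\frac12$. So it is at most 1 on at least half of the subintervals, and we choose $\mathcal I_n$ among those. Consequently
$$\sum_{n\in\mathcal N}4^{l(n)-n}\,1_{\bigcup\mathcal I_n}\le2.\tag{4.4}$$

**Step 3: the paths.** Put $d_n=\lceil N(2^l)/2\rceil$ and $m_n=\nu_nd_n$. Then (4.2) holds. Read $\sigma_n$ as one string of $d_n$ bits for each $I\in\mathcal I_n$. We attach to $(n,I)$ a vector $v_{n,I}$ in the unit ball of $F_n$.

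Suppose the vectors of the earlier stages have been chosen. Require that $v_{n,I}$ and $Av_{n,I}$ be orthogonal to $v_{j,I'}$ and $Av_{j,I'}$ whenever $j<n$ and $I\subset I'\in\mathcal I_j$. These are at most $4n$ linear conditions, so they leave a subspace of dimension at least $d_n$. By volume comparison, its unit ball contains $2^{d_n}$ points at mutual distance at least $1/2$. Fix such a list, depending only on $I$ and $(\sigma_j)_{j<n}$. The $d_n$ bits select $v_{n,I}$ from it.

Let $\chi_I$ be the tent function of height one on $I$, and put
$$z_n=\eta2^{-n}\sum_{I\in\mathcal I_n}\chi_Iv_{n,I},\qquad x^\sigma=S(\cdot)x_0+\sum_{n\in\mathcal N}z_n .$$
The forcing terms $g_n=z_n'-Az_n$ are mutually orthogonal at almost every time. They satisfy $\|g_n\|\le C\eta2^{l(n)-n}1_{\bigcup\mathcal I_n}$. By (4.4), for small $\eta$, every partial sum of the $g_n$ is bounded by $k$. Since $K$ is closed, $x^\sigma\in K$.

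The term $z_n$ depends only on $(\sigma_j)_{j\le n}$, and $\|z_n\|_0\le\eta2^{-n}$. This gives continuity in $\sigma$.

Suppose $\sigma$ and $\sigma'$ first differ at $n$. At the midpoint of some $I\in\mathcal I_n$, the two terms $z_n$ differ by a vector of $F_n$ of norm at least $\eta2^{-n}/2$. The later terms contribute at most $2\eta2^{-n}/15$. This proves (4.3). $\square$

**Lemma 4.2.** *There is $c>0$ such that, for every integer $\mu\ge1$, there are martingales $M^{\mathbf s}=\int\zeta^{\mathbf s}dW^1$, $\mathbf s\in\{0,1\}^\mu$, with*
$$|M^{\mathbf s}|\le1,\qquad\zeta^{\mathbf s}\ge0,\qquad\zeta^{\mathbf s}=0\text{ on }[0,T/2],\qquad\zeta^{\mathbf 0}=0 .$$
*With probability at least $1-e^{-c\mu}$, some string $\mathbf s$ is good, in the following sense: $\int_0^T\zeta^{\mathbf s}dt\ge c\sqrt\mu$, and $M^{\mathbf s}$ has at least $c\mu$ increments of size at least $1/4$ over non-overlapping intervals.*

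*Proof.* Divide $(T/2,T]$ into intervals $J_1,\dots,J_\mu$ of length $h=T/(2\mu)$. Let $M^{\mathbf s}$ be the integral of $h^{-1/2}\sum s_i1_{J_i}$ against $W^1$, stopped when it reaches $\pm1$. The rescaled increments of $W^1$ on the $J_i$ are independent standard Brownian motions $\omega_i$ on $[0,1]$.

Select a random string as follows. Start with $R_0=0$. Put $\epsilon_i=-1$ if $R_{i-1}>0$, and $\epsilon_i=1$ otherwise. Set $s_i=1$ exactly when
$$\sup|\omega_i|<\tfrac12\quad\text{and}\quad\epsilon_i\omega_i(1)\ge\tfrac14 ,$$
and put $R_i=R_{i-1}+s_i\omega_i(1)$.

By induction $|R_i|\le1/2$, and the martingale of the selected string never reaches $\pm1$. By symmetry, the $s_i$ are independent Bernoulli variables with a universal parameter $q>0$. Hoeffding's inequality gives $\sum s_i\ge q\mu/2$ with probability at least $1-e^{-q^2\mu/2}$. On this event the string is good, since $\int\zeta^{\mathbf s}dt=h^{1/2}\sum s_i$. $\square$

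Write $M_n^{\mathbf s}$ and $\zeta_n^{\mathbf s}$ for these processes when $\mu=m_n$. Since $m_n\ge n$, the Borel-Cantelli lemma shows that, almost surely, a good string exists for every large $n\in\mathcal N$.

**Proposition 4.3.** *Under (4.1), there is a terminal cost $G$ such that $(\mathcal A1)$ holds with $\beta=f=0$ and, almost surely,*
$$V(t,x^\sigma)=\sum_{n\in\mathcal N}2^{-n}M_n^{\sigma_n}(t)\qquad\text{for all }t\in[T/2,T],\ \sigma\in\Xi.\tag{4.5}$$

*Proof.* Since $F_n\subset\mathbb V$, the projection $\Pi_n$ extends continuously to $\mathbb V^*$. For a càdlàg $\mathbb V^*$-valued path $x$, put
$$\rho(x)=\sup_{n\in\mathcal N}\min\{2^{-n},\|\Pi_nx\|_0\}.$$
This function is symmetric and subadditive. It is bounded by 1, and by $\|x\|_0$ on $\mathbb H$-valued paths. It tends to zero with $\|x\|_{0,\mathbb V^*}$.

Let $\Gamma^\sigma=\sum_n2^{-n}M_n^{\sigma_n}(T)$. If $\sigma$ and $\sigma'$ first differ at $n$, then (4.3) gives
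$$|\Gamma^\sigma-\Gamma^{\sigma'}|\le3\cdot2^{-n}\le9\eta^{-1}\rho(x^\sigma-x^{\sigma'}).$$
Therefore the McShane extension [6]
$$G(x)=\inf_{\sigma\in\Xi}\{\Gamma^\sigma+9\eta^{-1}\rho(x-x^\sigma)\}$$
is bounded and Lipschitz for $\rho$, and $G(x^\sigma)=\Gamma^\sigma$. In the supremum norm, $G$ is a continuous function of the countable family $(M_n^{\mathbf s}(T))_{n,\mathbf s}\in[-1,1]^{\mathbb N}$. So it is strongly measurable, and $(\mathcal A1)$ holds.

With $\beta=f=0$ we have $V(t,x)=E_tG(x^t)$. For $t\ge T/2$, the continuation of $x^\sigma$ from time $t$ is $x^\sigma$ itself. This gives (4.5) for fixed $(t,\sigma)$. Both sides are continuous in $(t,\sigma)$, so it holds for all of them at once. $\square$

**Remark 4.1.** The paths $x^\sigma$ can be made into controlled trajectories. Let $U$ be the closed ball of radius $k$ in $\mathbb H$, which is compact in $\mathbb V^*$, and take $\beta(t,x_t,v)=v1_{\{t<T/2\}}$. This leaves (4.5) unchanged, and each $x^\sigma$ is the trajectory of a deterministic control.

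### 4.2 Necessity of the spectral conditions

**Theorem 4.4.** *For any $k>0$ and $x_0\in\mathbb H$, the following are equivalent.*

*(i) Condition $(\mathcal C_2)$ holds.*

*(ii) For all coefficients satisfying $(\mathcal A1)$, $V$ has a regular martingale integrand on $K$.*

*(iii) For all coefficients satisfying $(\mathcal A1)$, $V$ has a martingale integrand with $\sup_{x\in K}\int_0^T|\psi(t,x)|\,dt<\infty$ almost surely.*

*If $(\mathcal C_2)$ fails, there are coefficients satisfying $(\mathcal A1)$, with $\beta=f=0$, for which this supremum is almost surely infinite for every martingale integrand. For these coefficients and any deterministic partitions $\pi_j$ with mesh tending to zero, almost surely some $x\in K$ satisfies $\limsup_j\langle V(\cdot,x)\rangle_{\pi_j}(T)=\infty$.*

*Proof.* Theorem 3.5 shows that (i) implies (ii). Compactness of $K$ shows that (ii) implies (iii). It remains to construct the counterexample when $\sum B_n=\infty$.

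**Step 1: choice of scales.** Let $l(n)$ be the largest maximizer in the definition of $B_n$. Suppose $l<l'\le n$ and $\min\{b_{l'},4^{l'-n}\}\ge\min\{b_l,4^{l-n}\}$. Then the same inequality holds with $n+1$ in place of $n$. Hence $l(n)$ is nondecreasing.

Put $w_n=\sqrt{B_n}\,/(1+\sum_{j\le n}B_j)$. By the Abel-Dini theorem and a telescoping bound,
$$\sum_nw_n\sqrt{B_n}=\infty,\qquad\sum_nw_n^2\le1,\qquad w_n^2\le B_n\le4^{l(n)-n}.$$
Discard the indices with $w_n^2<2^{1-n}$. Since $B_n\le1$, they contribute a finite amount to the first series. Discard also those with $N(2^{l(n)})<8n$. For these,
$$w_n\sqrt{B_n}\le B_n\le b_{l(n)}^{2/3}\,(4^{l(n)-n})^{1/3}\le(8n)^{2/3}4^{-n/3},$$
which is summable.

Among the remaining positive indices, let $\mathcal N$ be a residue class modulo 4 on which the series still diverges. Then (4.1) holds. By (4.2) and $b_{l(n)}\ge B_n$,
$$\sum_{n\in\mathcal N}2^{-n}\sqrt{m_n}=\infty.\tag{4.6}$$
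Take $G$ from Proposition 4.3.

**Step 2: the integrand.** Call $\sigma$ *finite* if $\sigma_n=\mathbf 0$ for all large $n$. There are countably many finite $\sigma$. By (4.5), almost surely for all of them, the first component of $Z^{x^\sigma}$ equals $\sum_n2^{-n}\zeta_n^{\sigma_n}$ a.e. on $[T/2,T]$. All terms of this sum are nonnegative.

Take any prescribed initial segment of $\sigma$. Continue it with good strings over a long range of large indices, and with zeros elsewhere. By (4.6), almost surely every nonempty open subset of $\Xi$ contains finite $\sigma$ with $\int_0^T|Z^{x^\sigma}|\,dt$ arbitrarily large. Every martingale integrand agrees with $Z^{x^\sigma}$ for all finite $\sigma$, almost surely. So its supremum is infinite.

**Step 3: a single path.** Pass to a subsequence of $(\pi_j)$ along which, almost surely for every finite $\sigma$,
$$\langle V(\cdot,x^\sigma)\rangle_{\pi_j}(T)\to\int_0^T|Z^{x^\sigma}|^2dt .$$
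For $R\in\mathbb N$, the set $\{\sigma:\sup_j\langle V(\cdot,x^\sigma)\rangle_{\pi_j}(T)\le R\}$ is closed. By Step 2 it has empty interior. By Baire's theorem, these sets do not cover $\Xi$. $\square$

**Theorem 4.5.** *Let $p>2$, $k>0$ and $x_0\in\mathbb H$. Condition $(\mathcal C_p)$ holds if and only if $\sup_{x\in K}\|V(\cdot,x)\|_{p\text{-var}}<\infty$ almost surely for all coefficients satisfying $(\mathcal A1)$. If $(\mathcal C_p)$ fails, there are such coefficients for which, almost surely, $V$ has infinite $p$-variation along some $x\in K$.*

*Proof.* Sufficiency is Theorem 3.6. If $(\mathcal C_p)$ fails, choose integers $n_i\ge i+1$, $i\ge1$, with gaps of at least 4 and
$$N(2^{n_i})\ge8\cdot4^i\,2^{n_i(p-1)} .$$
Put $\mathcal N=\{n_i\}$, $l(n_i)=n_i$ and $w_{n_i}^2=2^{-i}$. Then (4.1) holds, and (4.2) gives $2^{-n_ip}m_{n_i}\ge2^i$. Take $G$ from Proposition 4.3.

The set $\{\sigma:\|V(\cdot,x^\sigma)\|_{p\text{-var}}\le R\}$ is closed. Suppose it has an interior point. For large $n$, it then contains two sequences that differ only at index $n$, one with the zero string and one with a good string $\mathbf s$. By (4.5),
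$$2R\ge2^{-n}\|M_n^{\mathbf s}\|_{p\text{-var}}\ge\tfrac14\,(c\,2^{-np}m_n)^{1/p}.$$
The right side tends to infinity, which is a contradiction. Baire's theorem completes the proof. $\square$

**Corollary 4.6.** *In Example 1.1, for any $k>0$ and $x_0\in\mathbb H$:*

*(i) a regular martingale integrand exists for all coefficients satisfying $(\mathcal A1)$ if and only if $d=1$;*

*(ii) for $p>2$, the $p$-variation of $V$ is almost surely bounded on $K$ for all such coefficients if and only if $p\ge1+d/2$;*

*(iii) a regular martingale integrand exists for all coefficients satisfying $(\mathcal A1)$ and $(\mathcal A2')$ if and only if $d\le3$.*

*Proof.* Here the $\lambda_j$ are the Dirichlet eigenvalues, and Weyl's law gives $N(R)\asymp R^{d/2}$ for large $R$. So (i) and (ii) follow from Remark 2.1 and Theorems 4.4 and 4.5.

*Sufficiency in (iii).* Let $d\le3$. By Lemma 2.1, $V$ is Lipschitz for $\|\cdot\|_{0,\mathbb V^*}$. The proof of Theorem 3.5 therefore applies with this weaker norm, once we have partitions as in Proposition 3.3(i) for it.

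Split $\mathcal Sg$ into its components in $\mathbb H_0$ and in $\mathbb H_l\ominus\mathbb H_{l-1}$, $l\ge1$. Component $l$ has dimension at most $C2^{ld/2}$. In $\mathbb H$ it is bounded by $C2^{-l}$ and is $C$-Lipschitz in time. Its $\mathbb V^*$ norm is at most $C2^{-l/2}$ times its $\mathbb H$ norm. Hence the components with $l>2n/3$ contribute at most $C2^{-n}$ in $\mathbb V^*$.

For $\delta\le1$, the $C$-Lipschitz paths starting at zero in $\mathbb R^D$ are covered by $e^{CD/\delta}$ uniform balls of radius $\delta$; one quantizes their increments on a time grid of step comparable to $\delta$. Use $\delta=2^{l/2-n}/n$ for each $l\le2n/3$. This covers $K$ by $\|\cdot\|_{0,\mathbb V^*}$-balls of radius $C2^{-n}$, and the logarithm of their number is at most
$$Cn2^n\sum_{l\le2n/3}2^{l(d-1)/2}\le Cn2^{5n/3}.$$
Turn these covers into partitions and take common refinements. We obtain nested $\mathcal D_n$ with $L_n=\log\#\mathcal D_n\le Cn2^{5n/3}$. Thus $\sum2^{-n}\sqrt{L_n}<\infty$.

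*Necessity in (iii).* Let $d\ge4$. Take $l(n)=n$ and $w_n=1/n$ on the large multiples of 4. Then (4.1) holds, and $m_n\ge c2^{n(1+d/2)}/n^2$.

In this example $F_n=\mathbb H_n$, so $\|\Pi_ny\|\le2^{n/2}\|y\|_{\mathbb V^*}$. Hence (4.3) gives $\|x^\sigma-x^{\sigma'}\|_{0,\mathbb V^*}\ge\eta2^{-3n/2}/3$. Repeat Proposition 4.3 with weights $2^{-3n/2}$ and $\rho=\min\{1,\|\cdot\|_{0,\mathbb V^*}\}$. The resulting coefficients satisfy $(\mathcal A1)$ and $(\mathcal A2')$, and
$$\sum_{n\in\mathcal N}2^{-3n/2}\sqrt{m_n}\ge c\sum_{n\in\mathcal N}\frac{2^{n(d-4)/4}}n=\infty .$$
Step 2 of the proof of Theorem 4.4 shows that every martingale integrand is unbounded on $K$. $\square$

**Remark 4.2.** The last example has $\beta=f=0$, and $\Delta$ commutes with its spectral projections. It therefore satisfies all of Assumption $(\mathcal A2)$ in [14]. So the hypotheses of the uniqueness theorem there do not ensure a regular second unknown when $d\ge4$.

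## 5 Appendix

### 5.1 Proof of Lemma 2.1

By [14, Theorem 3.1 and Lemma 3.2], equation (1.1) is well posed and has the flow property. Moreover, for $\mathscr F_t$-measurable initial paths,
$$\|X^{t,\xi;\theta}-X^{t,\xi';\theta}\|_0\le C\|\xi-\xi'\|_0\quad\text{a.s.},$$
with $C$ independent of $\theta$. So $J$ and $V$ are bounded by $L(T+1)$ and satisfy (2.3) almost surely, for fixed $t,x,y$. In Example 1.1, $S(t)$ is a contraction on $\mathbb V^*$. Under $(\mathcal A2')$, variation of constants and Gronwall's inequality then give the same estimates for $\|\cdot\|_{0,\mathbb V^*}$.

Fix $x\in K$ and $t\le s$. Variation of constants gives
$$\|X_s^{t,x_t;\theta}-x_s\|_0\le\kappa(L+k)(s-t).$$
With the flow property, this yields $|J(t,x_t;\theta)-E_tJ(s,x_s;\theta)|\le C(s-t)$.

Controls can be pasted at time $s$, so the family $\{J(s,x_s;\theta)\}_\theta$ is directed downwards. Its essential infimum therefore commutes with $E_t$, and
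$$|V(t,x)-E_tV(s,x)|\le C(s-t).\tag{5.1}$$
Thus $V(t,x)+Ct$ is a bounded submartingale and $V(t,x)-Ct$ is a bounded supermartingale, both with continuous means. Take a càdlàg version. Uniqueness in the Doob-Meyer decomposition shows that the finite variation part of $V(\cdot,x)$ is $C$-Lipschitz. The martingale part is bounded and is a Brownian integral. This proves (2.4) for deterministic $x$, with a continuous version.

Choose these versions on a countable dense subset of $K$, and extend them by (2.3). This gives the jointly continuous version.

Now let $X$ be adapted. Approximation by $\mathscr F_t$-measurable simple functions gives (5.1) with $x=X^t$. We have $V(t,X^t)=V(t,X)$. By (2.2) and (2.3), also $|V(s,X^t)-V(s,X)|\le C(s-t)$. So (5.1) holds for $X$, and the same argument proves (2.4). $\square$

### 5.2 Proof of Lemma 3.1

Let $\phi$ be predictable with $|\phi|\le\varepsilon$. Apply the exponential supermartingale inequality to $-2\int\phi Z\,dW$, with parameter $1/(4\varepsilon^2)$. Outside an event of probability at most $e^{-u}$,
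$$-2\int_0^T\phi\,dY\le2C_0T\varepsilon+\tfrac12\|Z\|_{L^2}^2+4\varepsilon^2u.\tag{5.2}$$
Itô's formula gives $\|Z\|_{L^2}^2=Y(T)^2-Y(0)^2-2\int Y\,dY$. With $\phi=Y$, estimate (5.2) proves the bound on $Z$.

Next let $0=\tau_0\le\tau_1\le\cdots$ be stopping times that are eventually equal to $T$. Put $\phi=Y(\tau_i)$ on $(\tau_i,\tau_{i+1}]$. Outside one more event of probability at most $e^{-u}$,
$$\sum_i|Y(\tau_{i+1})-Y(\tau_i)|^2=Y(T)^2-Y(0)^2-2\int_0^T\phi\,dY\le C(\varepsilon+\varepsilon^2u).\tag{5.3}$$
Since $[Y]_\pi^2\le\langle Y\rangle_\pi(T)+4\varepsilon^2$, this proves the bound on $[Y]_\pi$.

For the last bound we count oscillations, as in the proof of Lépingle's inequality [5] by Pisier and Xu [9]. For $j\ge1$, consider the successive times at which $Y$ has moved by $2^{-j}\varepsilon$, and let $n_j$ be their number. Apply (5.3) with $u+j$ in place of $u$. Outside an event of probability at most $Ce^{-u}$,
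$$n_j4^{-j}\varepsilon^2\le C\big(\varepsilon+\varepsilon^2(u+j)\big)\qquad\text{for all }j\ge1 .$$
Every interval $(s,t]$ with $|Y(t)-Y(s)|>2^{1-j}\varepsilon$ contains one of these times. Hence
$$\|Y\|_{r\text{-var}}^r\le\sum_{j\ge1}n_j(2^{2-j}\varepsilon)^r\le C\varepsilon^{r-2}(\varepsilon+\varepsilon^2u).\qquad\square$$

### 5.3 Proof of Lemma 3.2

Choose $n_0\ge1$ with $2^{n_0}\ge\lambda_1$ and $\kappa(T2^{n_0})^{-1/2}\le1/4$. For $l\ge n_0$, call a dyadic subinterval of $[0,T]$ of length $h_l=T2^{n_0-l}$ an interval of *level* $l$.

By (2.1), if $\|v\|\le1$, then $S(h_l)v$ has norm at most $\kappa$. Its distance from $\mathbb H_l$ is at most $2^{-l/2}\kappa h_l^{-1/2}\le1/4$. So the image of the unit ball under $S(h_l)$ has a $1/2$-net $Q_l$ with
$$\#Q_l\le(1+8\kappa)^{N(2^l)}.$$

**The codewords.** Fix $n\ge n_0$, and put $\varepsilon=2kh_n$ and $R=2\kappa\varepsilon$. A codeword is a tree of successive bisections of $[0,T]$, with levels at most $n$, in which each leaf of level $l$ carries a label in $Q_l$.

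Let the leaves be $[t_i,t_{i+1}]$, in their natural order, with labels $q_i$. Define
$$z_0=0,\qquad z_{i+1}=S(t_{i+1}-t_i)z_i+Rq_i .$$
Put $y_{\mathbf c}(t)=S(t-t_i)z_i$ on $[t_i,t_{i+1})$, and let $y_{\mathbf c}(T)$ be the last of the $z_i$.

Let $\ell(\mathbf c)$ be $\log2$ times the number of nodes, plus the sum of $\log\#Q_l$ over the leaves. Then $e^{-\ell(\mathbf c)}$ is the probability of obtaining $\mathbf c$ when each node is bisected with probability $1/2$ and labels are chosen uniformly. Hence $\sum e^{-\ell(\mathbf c)}\le1$. If the tree has $\nu_l$ nodes of level $l$, then
$$\ell(\mathbf c)\le C\sum_{l=n_0}^n\nu_lN(2^l).\tag{5.4}$$

**The approximation.** Given $g$, start from $[0,T]$ and bisect $I$ whenever $\int_I\|g\|\,dt>\varepsilon$. No interval of level $n$ is bisected. Put $z=\mathcal Sg$.

Suppose $\|z(t_i)-z_i\|\le R$, as is true for $i=0$, and let the next leaf have level $l$. Choose $q_i\in Q_l$ within $1/2$ of $S(h_l)(z(t_i)-z_i)/R$. Then
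$$\|z(t_{i+1})-z_{i+1}\|\le R/2+\kappa\varepsilon=R .$$
By induction, $\|z-y_{\mathbf c}\|_0\le\kappa R+\kappa\varepsilon\le a_02^{-n}$ for a suitable $a_0$.

**The length.** Each bisected interval $I$ satisfies $\int_I\|g\|^2dt\ge\varepsilon^2/|I|$. The minimal bisected intervals do not overlap, and every bisected interval contains one of them. For a dyadic interval $I'$, the sum of $1/|I|$ over the dyadic intervals $I\supset I'$ is at most $2/|I'|$. Therefore
$$\sum_{l>n_0}\frac{\nu_l}{h_l}=4\sum_{I\text{ bisected}}\frac1{|I|}\le8\varepsilon^{-2}\|g\|_{L^2}^2 .$$
Put $u_l=\nu_l2^l4^{-n}$ for $n_0<l\le n$, and $u_l=0$ otherwise. The last display gives $\sum u_l\le C\|g\|_{L^2}^2$, and $\nu_l\le2^l$ gives $u_l\le4^{l-n}$. Now (3.1) follows from (5.4). $\square$

## References

[1] P. Bank, J. R. Dause, F. de Feo, and P. K. Friz, *Duality for stochastic control with non-Markovian random coefficients*, arXiv:2609.05101 (2026).

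[2] E. Bayraktar and C. Keller, *Path-dependent Hamilton-Jacobi equations in infinite dimensions*, J. Funct. Anal., 275 (2018), pp. 2096-2161.

[3] M. Sh. Birman and M. Z. Solomjak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Math. USSR-Sb., 2 (1967), pp. 295-317.

[4] S. Holl, *An Itō-Wentzell formula for smooth random fields on Hilbert spaces*, arXiv:2611.36745 (2026).

[5] D. Lépingle, *La variation d'ordre p des semi-martingales*, Z. Wahrsch. Verw. Gebiete, 36 (1976), pp. 295-316.

[6] E. J. McShane, *Extension of range of functions*, Bull. Amer. Math. Soc., 40 (1934), pp. 837-842.

[7] Y. Nishiyama, *A stochastic maximal inequality, strict countability, and infinite-dimensional martingales*, arXiv:1707.08829 (2017).

[8] S. Peng, *Stochastic Hamilton-Jacobi-Bellman equations*, SIAM J. Control Optim., 30 (1992), pp. 284-304.

[9] G. Pisier and Q. Xu, *The strong p-variation of martingales and orthogonal series*, Probab. Theory Related Fields, 77 (1988), pp. 497-514.

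[10] J. Qiu, *Weak solution for a class of fully nonlinear stochastic Hamilton-Jacobi-Bellman equations*, Stochastic Process. Appl., 127 (2017), pp. 1926-1959.

[11] J. Qiu, *Viscosity solutions of stochastic Hamilton-Jacobi-Bellman equations*, SIAM J. Control Optim., 56 (2018), pp. 3708-3730.

[12] J. Qiu, *Controlled ordinary differential equations with random path-dependent coefficients and stochastic path-dependent Hamilton-Jacobi equations*, Stochastic Process. Appl., 154 (2022), pp. 1-25.

[13] J. Qiu, *Existence and uniqueness of viscosity solutions for stochastic Hamilton-Jacobi-Bellman equations*, arXiv:2610.10806 (2026).

[14] J. Qiu and Y. Yang, *Optimal control of infinite-dimensional differential systems with randomness and path-dependence and stochastic path-dependent Hamilton-Jacobi equations*, arXiv preprint (July 2023).

[15] M. Talagrand, *Majorizing measures: the generic chaining*, Ann. Probab., 24 (1996), pp. 1049-1103.

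[16] H. Tanabe, *Equations of Evolution*, Pitman, 1979.

[17] R. van Handel, *Chaining, interpolation, and convexity*, J. Eur. Math. Soc., 20 (2018), pp. 2413-2435.

[18] R. van Handel, *Chaining, interpolation, and convexity II: the contraction principle*, arXiv:1610.05199.

[19] M. Veraar and I. Yaroslavtsev, *Pointwise properties of martingales with values in Banach function spaces*, arXiv:1803.11063 (2018).
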